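# How Restless Can the Arms Be? A Sharp Threshold for Weak Regret Uniform in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restless multi-armed bandit in which one of $N$ arms is played per slot, a played arm follows an unknown reversible Markov chain, and regret is measured against the best single arm. Liu, Liu and Zhao obtained logarithmic regret on finite instances whatever the passive arms do, with a constant that depends on the number of states and on the smallest stationary probability. We determine when this dependence can be removed in the following model. Rewards lie in $[0,1]$, the arms start in steady state, their second eigenvalues are at most $\lambda<1$, and each passive transition is at most $\kappa$ times as likely as the corresponding active one. The player knows $\lambda$ and $\kappa$. If $\kappa\lambda\le1$ and a positive lower bound on the reward gap is known, the optimal worst-case regret over all finite state spaces has order $N\log t$. If $\kappa\lambda>1$ and the horizon is unknown, the optimal order, in the sense of the upper limit in $t$, is

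$$\frac{Nt}{\log t\cdot\log\log t\cdot\log\log\log t\cdots},$$

where the product contains every iterated logarithm that exceeds one. The lower bound holds for all policies, and also on a fixed finite family of countable-state instances with a constant gap. A policy that explores at random times matches it. When the horizon $T$ and a gap bound are known, the optimal regret for $\kappa\lambda>1$ drops to $e^{\Theta(N)}\log T$.

## I. Introduction

### A. Restless Bandits with Unknown Dynamics

In a multi-armed bandit, a player repeatedly selects one of $N$ arms whose reward statistics are unknown. The optimal regret is logarithmic in time for i.i.d. rewards [2] and for Markovian arms that freeze when not played [3].

Liu, Liu and Zhao [1] showed that this order survives in a restless multi-armed bandit (RMAB). In their model a played arm follows a finite reversible Markov chain, while a passive arm may evolve in any manner. Performance is measured by *weak regret*, the loss relative to the arm with the largest stationary mean. Their policy, deterministic sequencing of exploration and exploitation (DSEE), needs bounds on three quantities: the rewards, the eigenvalue gaps, and the gap between the two best means.

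Their regret bound involves two further quantities, the number of states and the reciprocal of the smallest stationary probability $\pi_{\min}$. These can be very large. For a stable queue with buffer size $n$, $1/\pi_{\min}$ is exponential in $n$ although the eigenvalue gap stays bounded away from zero. We ask what regret can be guaranteed without reference to them.

### B. Regret Uniform in the Number of States

An unrestricted passive process can move an arm, in one slot, to a state from which recovery takes arbitrarily long. We therefore grade restlessness by a number $\kappa\ge1$. The passive process may depend on the whole history, but it may multiply each active transition probability by at most $\kappa$. The case $\kappa=1$ is the uncontrolled model, in which playing an arm does not affect it. Our lower bounds apply a fortiori to the unrestricted model of [1].

Let $\lambda$ bound the second eigenvalues, and let $\Lambda(t)=\log t\cdot\log\log t\cdots$ be the product of all iterated logarithms exceeding one. Assume rewards in $[0,1]$, a stationary start, and fixed known values of $\lambda$, $\kappa$ and a positive gap bound. The optimal worst-case regret over all finite state spaces is then as follows.

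| | Known horizon $T$ | Unknown horizon (upper limit in $t$) |
|---|---|---|
| $\kappa\lambda\le1$ | $\Theta(N\log T)$ | $\Theta(N\log t)$ |
| $\kappa\lambda>1$ | $e^{\Theta(N)}\log T$ | $\Theta(Nt/\Lambda(t))$ |

Thus the dependence on the state space can be removed from a logarithmic bound exactly when $\kappa\lambda\le1$. Beyond this threshold no policy guarantees even $O(t/(\log t)^{1.01})$, yet sublinear regret remains possible. There is no conflict with [1], whose constant varies with the instance.

The unusual rate has a simple source. Above the threshold, an arm neglected until time $s$ may need order $s$ plays before it reveals anything about its mean. A test at time $s$ therefore costs order $s$, and it leaves an error probability of at least $e^{-O(s)}$. To keep the loss per slot near $1/\Lambda(t)$, the player must test again by about time $\exp(e^{O(s)})$. A test at a predictable time causes linear regret at that time, so the test time must be randomized over the intervening scales. The function $1/(t\Lambda(t))$ gives asymptotically the same mass to every such window.

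We also characterize, under mild regularity conditions, all attainable regret curves above the threshold. Finally, we show that DSEE has linear worst-case regret there.

### C. Related Work

Logarithmic weak regret for finite restless arms was also obtained by Tekin and Liu [4] and by Gafni and Cohen [5], with constants that depend on the state spaces. Ortner et al. [7] obtained $\tilde O(\sqrt T)$ regret against the best dynamic policy for finite uncontrolled arms.

The closest work is that of Hira, Boone, Ayesta and Verloop [6], who study arms with hidden states, including arms that degrade when idle. Without prior knowledge, they prove an $\omega(\log T)$ lower bound for rarely switching algorithms. Given a bound on the bias spans, they obtain $O(\log T)$ regret independent of the number of states. Bias spans are unbounded in our classes on both sides of the threshold, so that upper bound does not give ours. Our lower bound is nearly linear, allows the played state to be observed, and covers all policies. It concerns the worst case over finite instances, or fixed countable instances, whereas theirs concerns each fixed instance.

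For i.i.d. arms, a suitable doubling trick converts logarithmic regret at a known horizon into logarithmic regret at all times [8]. Our results show that no such conversion exists above the threshold. In general reinforcement learning, sublinear recovery conditions are known to permit learning [9], and randomly timed bursts of exploration appear in [10]. Recovery is linear in our hard instances.

We borrow several other ideas. The epoch structure comes from [1], the change of measure from [2], and the random shift of a schedule from online search [11]. Products of iterated logarithms are familiar from universal codes [12] and unbounded search [13]. The exponential dependence on $N$ parallels the completion time of deteriorating jobs [14]. Random walks perturbed by a controller are studied in [15].

### D. Applications

Our hard instances are queues. Work arrives whether or not an arm is played, it is cleared only when the arm is played, and the quality of the arm shows only when its backlog is empty. Assets that improve under investment and decay under neglect have the same structure and form a standard class of restless bandits [16].

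### E. Notations and Organization

Logarithms are natural. Define

$$\Lambda(t)=1\quad(1\le t\le e),\qquad \Lambda(t)=\log t\cdot\Lambda(\log t)\quad(t>e).$$

Error terms $O(\cdot)$ and $o(\cdot)$ may depend on the parameters of the class and of the policy, but never on the instance.

Sec. II gives the model and treats $\kappa\lambda\le1$. Sec. III treats $\kappa\lambda>1$, and Sec. IV concludes. The proofs are in the appendices.

## II. At and Below the Threshold

### A. Problem Formulation

There are $N\ge2$ arms. Arm $j$ has a finite state space $\mathcal S_j\subset[0,1]$, and its state at time $t$ is $s_j(t)$. In each slot the player chooses one arm, observes its state, and receives that state as the reward. A policy $\Phi$ may use past observations and a random seed.

Arm $j$ has an irreducible, aperiodic and reversible transition matrix $P_j$, with stationary distribution $\pi_j$ and mean $\mu_j=\sum_s s\,\pi_j(s)$. The initial states are drawn from the $\pi_j$, independently of one another and of the seed.

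Let $\mathcal F_t$ be generated by the seed and all states up to time $t$. If arm $j$ is played at time $t$, then given $\mathcal F_t$ its next state has law $P_j(s_j(t),\cdot)$. If it is passive, we require only that

$$\Pr[s_j(t+1)=y\mid\mathcal F_t]\le\kappa\,P_j(s_j(t),y)\qquad\text{for all }y. \tag{1}$$

Fix $\lambda\in(0,1)$, $\kappa\ge1$ and $\Delta\in[0,1/2)$. Write $\epsilon=1-\lambda$ and $\mu^*=\max_j\mu_j$. The class $\mathcal C=\mathcal C(N,\lambda,\kappa,\Delta)$ consists of all instances as above in which

- every eigenvalue of every $P_j$, other than the eigenvalue $1$, is at most $\lambda$;
- $\mu_j\le\mu^*-\Delta$ for all arms but one.

The state spaces may have any finite size. With $R(t)$ denoting the total reward by time $t$, the regret on an instance $I$ and the worst-case regret are

$$r_\Phi(t;I)=t\mu^*-\mathbb E[R(t)],\qquad r^*_\Phi(t)=\sup_{I\in\mathcal C}r_\Phi(t;I).$$

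### B. An Epoch Structure with Burn-In

Define

$$\alpha=\frac{\log\max\{1,\kappa\lambda\}}{\log(1/\lambda)},\qquad b(t)=\left\lceil\alpha t+\frac{\log(2\kappa t/\lambda)}{\log(1/\lambda)}\right\rceil. \tag{2}$$

We will show that $b(t)$ consecutive plays from time $t$ bring an arm close enough to its steady state for estimation. This burn-in is logarithmic in $t$ if $\kappa\lambda\le1$ and linear otherwise.

Each of our policies is specified by starting times $1=t_1<t_2<\cdots$ and nondecreasing sample sizes $n_k$. These do not depend on the observations.

> **Sequencing with burn-in.** Set all estimates to zero. For $k=1,2,\dots$:
>
> 1. *Exploration.* From time $t_k$, play arm $1+((k-1)\bmod N)$ for $b(t_k)+n_k$ slots. Replace its estimate by the average of the last $n_k$ rewards.
> 2. *Exploitation.* From time $u_k=t_k+b(t_k)+n_k$ through time $t_{k+1}-1$, play one arm $a_k$ with the largest estimate. This epoch is empty if $t_{k+1}=u_k$.

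For $\kappa\lambda\le1$ we group the epochs into rounds. Let $D=16/(\epsilon\Delta^2)$. Round $m\ge1$ consists of $N$ consecutive exploration epochs with sample size $\lceil D2^m\rceil$, followed by one exploitation epoch of length $\lceil\exp(2^m)\rceil$.

### C. Regret Analysis

**Theorem 1.** *Assume $\kappa\lambda\le1$ and $\Delta>0$. The policy above satisfies*

$$r^*_\Phi(t)\le\frac{66N}{\epsilon\Delta^2}\log t+O(\log\log t).$$

*Proof:* See Appendix A.

The class contains i.i.d. Bernoulli arms. For fixed $\lambda$ and $\Delta$, the order $N\log t$ is therefore optimal by the argument of [2], even with a known horizon. We record this at the end of Appendix E.

## III. Above the Threshold

Throughout this section, $\kappa\lambda>1$.

### A. A Family of Hard Instances

Choose $\theta\in(0,1/4]$ with $(1-\theta)^2\ge1/2+\Delta$, and put $\beta=\theta/(1-\theta)$. Since $\kappa\lambda>1$, we can choose $q$ with $\epsilon<q<1-1/\kappa$. Then choose $p>0$ small enough that

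$$p\le\theta q,\qquad(\sqrt q-\sqrt p)^2\ge\epsilon,\qquad 1-p\le\kappa(1-p-q). \tag{3}$$

These constants depend only on $(\lambda,\kappa,\Delta)$.

Arm 1 always pays $1/2$. Each arm $j\ge2$ has a *level* $X_j(t)\in\{0,1,2,\dots\}$, with initial law $\nu(x)=(1-p/q)(p/q)^x$. Let the variables $\xi_j(t)$ equal $+1$, $-1$ and $0$ with probabilities $p$, $q$ and $1-p-q$. The level evolves by

$$X_j(t+1)=\begin{cases}\max\{X_j(t)+\xi_j(t),\,0\}&\text{if arm $j$ is played at time $t$},\\ X_j(t)+\max\{\xi_j(t),\,0\}&\text{otherwise}.\end{cases}$$

At level $x\ge1$ the reward state is $\theta^x$. At level $0$ it is a fresh Bernoulli variable, with mean $\theta$ if the arm is *bad* and $1-\theta$ if it is *good*. The initial levels, the $\xi_j(t)$ and the Bernoulli variables are all independent.

In instance $I_1$, arms $2,\dots,N$ are bad. In instance $I_j$ with $j\ge2$, arm $j$ is good and the rest of them are bad. Thus arm $i$ is the best arm in $I_i$.

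These instances have countably many states. Their finite truncations belong to $\mathcal C$, which gives $r^*_\Phi(t)\ge r_\Phi(t;I_i)$ for all $i$ and $t$ (Lemma 4).

### B. Randomized Sequencing of Exploration and Exploitation

Call $\rho:[1,\infty)\to(0,1]$ a *rate* if it is continuous and nonincreasing, it tends to zero, and $\sqrt t\,\rho(t)$ is eventually nondecreasing. It represents a target loss per slot. The function $1/\Lambda$ is a rate (Appendix C). Define

$$H(t)=\int_1^t\frac{\rho(x)}x\,dx,\qquad w(s)=\sup\{t:\rho(t)\ge e^{-s}\},$$

$$J(\rho)=\liminf_{s\to\infty}\int_s^{w(s)}\frac{\rho(x)}x\,dx .$$

For large $s$ we have $s<w(s)<\infty$ and $\rho(w(s))=e^{-s}$. If $J(\rho)>0$, then $H$ is an increasing bijection onto $[0,\infty)$.

Given $0<\gamma<J(\rho)$, the policy $\Phi(\rho,\gamma)$ draws a single uniform variable $U\in[0,1]$. It then runs sequencing with burn-in using

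$$x_k=H^{-1}\!\left(\frac{\gamma(k+U)}N\right),\qquad t_{k+1}=\max\{u_k,\lceil x_{k+1}\rceil\},\qquad n_k=t_k. \tag{4}$$

The policy uses $\lambda$ and $\kappa$, but not $\Delta$.

### C. Regret Analysis

**Theorem 2.** *Assume $\kappa\lambda>1$ and $0\le\Delta<1/2$. Every policy $\Phi$ satisfies*

$$\limsup_{t\to\infty}\frac{r^*_\Phi(t)}{t/\Lambda(t)}\ \ge\ \max_{1\le i\le N}\ \limsup_{t\to\infty}\frac{r_\Phi(t;I_i)}{t/\Lambda(t)}\ \ge\ \frac{p}{32}(N-1).$$

*The policy $\Phi=\Phi(1/\Lambda,1/2)$ satisfies*

$$\limsup_{t\to\infty}\frac{r^*_\Phi(t)}{t/\Lambda(t)}\le4(2+\alpha)^2N.$$

*Proof:* See Appendix C.

The lower bound holds even for a player who knows that the instance is one of $I_1,\dots,I_N$. The upper bound needs no gap. Above the threshold, therefore, a constant gap does not improve the order of the regret.

A policy can trade regret at some time scales for regret at others. The next theorem determines, up to constant factors, which trades are possible.

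**Theorem 3.** *Assume $\kappa\lambda>1$ and $0<\Delta<1/2$. For every rate $\rho$,*

$$\frac{p(N-1)}{16\,J(\rho)}\ \le\ \inf_\Phi\ \limsup_{t\to\infty}\frac{r^*_\Phi(t)}{t\rho(t)}\ \le\ \frac{2(2+\alpha)^2N}{J(\rho)},$$

*where $1/0=\infty$ and $1/\infty=0$. In particular, worst-case regret $O(t\rho(t))$ is attainable if and only if $J(\rho)>0$.*

*Proof:* See Appendix C.

These guarantees hold in expectation. On the countable instances they have no almost sure counterpart. Let $T_j(t)$ be the number of plays of arm $j$ by time $t$.

**Theorem 4.** *Assume $\kappa\lambda>1$. If $\liminf_t r_\Phi(t;I_2)/t\le0$, then on $I_1$, almost surely,*

$$\limsup_{t\to\infty}\frac{T_2(t)}t\ge\frac p2\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{R(t)}t\le\mu^*-\frac p8 .$$

*Moreover, the DSEE policy of [1], with any positive nondecreasing exploration parameter $D(t)=o(t/\log t)$, has $\liminf_t r^*_\Phi(t)/t>0$.*

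*Proof:* See Appendix D.

### D. Extension to a Known Horizon

Let $V(T)=\inf_\Phi r_\Phi^*(T)$ be the optimal worst-case regret when the policy may depend on $T$.

**Theorem 5.** *Assume $\kappa\lambda>1$ and $0<\Delta<1/2$. Then*

$$\frac{(1+p/2)^{N-2}}{16\log(1/\beta)}\le\liminf_{T\to\infty}\frac{V(T)}{\log T}\le\limsup_{T\to\infty}\frac{V(T)}{\log T}\le\frac{16(2+\alpha)^{N+1}}{\epsilon\Delta^2}.$$

*Proof:* See Appendix E.

Knowing the horizon thus restores the logarithmic order. The threshold remains visible in the coefficient, which changes from linear to exponential in $N$.

## IV. Conclusion

For a single player facing reversible arms whose passive transitions satisfy (1), logarithmic weak regret can be made uniform over all finite state spaces exactly when $\kappa\lambda\le1$. Beyond this threshold, the optimal order for an unknown horizon is $Nt/\Lambda(t)$ in the upper limit, and one randomly shifted exploration schedule attains it. Our bounds match in $t$ and $N$. We have not determined the leading constant or its behavior as $\kappa\lambda$ decreases to one.

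## Appendix A. Proof of Theorem 1

Lemmas 1–3 hold for every $\kappa\ge1$. In them $P$, $\pi$ and $\mu$ refer to one arm of an instance in $\mathcal C$, and norms and inner products are those of $L^2(\pi)$. A *density* is a function $f\ge0$ with $\langle f,1\rangle=1$. By reversibility, one step of $P$ takes the density $f$ to $Pf$.

The first lemma follows from Theorem 1 of León and Perron [17]. For a stationary, finite, ergodic, reversible chain and a function with values in $[0,1]$, that theorem bounds each tail of the sample mean by $\exp(-2\frac{1-\lambda_0}{1+\lambda_0}n\delta^2)$. Here $\lambda_0$ is the larger of $0$ and the second largest eigenvalue.

**Lemma 1** ([17]). *If $\bar s$ is the average of $n$ consecutive states of the stationary chain, then $\Pr[|\bar s-\mu|\ge\delta]\le2e^{-\epsilon n\delta^2}$.*

The next lemma uses positivity to avoid any assumption on the negative eigenvalues.

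**Lemma 2.** *Every density $f$ satisfies $\|Pf\|\le\lambda\|f\|+2/\lambda$.*

*Proof:* Let $F=\|f\|$ and $G=\|Pf\|$, so that $1\le G\le F$. Put $u=f/F$, $v=Pf/G$ and $h=\sqrt{u^2+v^2}$. By the Cauchy–Schwarz inequality, $h(x)h(y)\ge u(x)v(y)+v(x)u(y)$. Hence

$$\langle h,Ph\rangle\ge2\langle v,Pu\rangle=2G/F.$$

Also $\|h\|^2=2$ and $\langle h,1\rangle\le1/F+1/G\le2/G$. The eigenvalue assumption gives

$$\langle h,Ph\rangle\le\lambda\|h\|^2+\langle h,1\rangle^2\le2\lambda+4/G^2.$$

Thus $G\le\lambda F+2F/G^2$. If $G\le\lambda F$ there is nothing to prove. Otherwise $2F/G^2\le2/(\lambda G)\le2/\lambda$. ∎

Put $B=3/(\lambda\epsilon)$.

**Lemma 3.** *Condition on the seed, and fix $t$ and $n$.*

*(a) Suppose an arm is played with certainty in the $b(t)+n$ slots starting at $t$. The average $\bar s$ of the last $n$ rewards satisfies $\Pr[|\bar s-\mu|\ge\delta]\le2Be^{-\epsilon n\delta^2/2}$.*

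*(b) Suppose an arm $a$ is chosen from the observations before $t$ and is played in the $n$ slots starting at $t$. The regret in these slots is at most $n\,\mathbb E[\mu^*-\mu_a]+b(t)+NB/\epsilon$.*

*Proof:* Fix an arm, and let $f_t$ be the density of its state at time $t$. Active and passive transitions both obey (1). So, under any policy, $f_{t+1}\le\kappa Pf_t$ pointwise. Lemma 2 gives

$$\|f_{t+1}\|\le\kappa\lambda\|f_t\|+2\kappa/\lambda.$$

Since $f_1=1$, induction gives $\|f_t\|\le(2\kappa t/\lambda)\lambda^{-\alpha t}$. By (2), $\lambda^{b(t)}\|f_t\|\le1$. Iterating Lemma 2 then yields

$$\|P^{b(t)}f_t\|\le1+\frac2{\lambda\epsilon}\le B. \tag{5}$$

If a chain starts from a density $g$, the Cauchy–Schwarz inequality bounds the probability of a path event $E$ by $\|g\|\Pr_\pi[E]^{1/2}$. Part (a) follows from (5) and Lemma 1.

For (b), we must bound the expected sum of $\mu_a-s_a(\cdot)$ over the $n$ slots. The first $b(t)$ slots contribute at most $b(t)$. Suppose that $\ell=n-b(t)$ is positive.

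Let $g_j$ be the density, with respect to $\pi_j$, of the measure $\Pr[a=j,\ s_j(t+b(t))\in\cdot\,]$. Then $0\le g_j\le P_j^{b(t)}f_t$, so $\|g_j\|\le B$. With $\varphi(s)=\mu_j-s$, the remaining slots contribute $\langle g_j,\sum_{i=0}^{\ell-1}P_j^i\varphi\rangle$ on the event $\{a=j\}$.

The function $\varphi$ is orthogonal to the constants and has norm at most $1/2$. Also $|\sum_{i=0}^{\ell-1}z^i|\le2/\epsilon$ for $z\in[-1,\lambda]$. The contribution is therefore at most $B/\epsilon$. Summing over $j$ proves (b). ∎

Consider any schedule, still conditioned on the seed. For $k\ge N$ let $e_k=\mathbb E[\mu^*-\mu_{a_k}]$. If $\mu^*-\mu_{a_k}\ge\delta$, then some estimate is in error by at least $\delta/2$. Every estimate uses at least $n_{k-N+1}$ samples. Lemma 3(a) gives

$$e_k\le2NB\exp(-\epsilon n_{k-N+1}\Delta^2/8)\qquad\text{if }\Delta>0, \tag{6}$$

$$e_k\le\delta+2NB\exp(-\epsilon n_{k-N+1}\delta^2/8)\qquad\text{for all }\delta>0. \tag{7}$$

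Now let $\kappa\lambda\le1$, so that $\alpha=0$. Let $z_m$ be the last slot of round $m$, with $z_0=0$. Then

$$z_m\le z_{m-1}+N\big(b(z_m)+\lceil D2^m\rceil\big)+\lceil e^{2^m}\rceil.$$

Since $Nb(z)\le z/2+O(1)$, we have $z_m\le2z_{m-1}+O(e^{2^m})$, and hence $z_m=O(e^{2^m})$. As $\log(1/\lambda)\ge\epsilon$, it follows that $b(z_m)\le2^m/\epsilon+O(1)$.

By (6), the expected loss from a wrong choice in round $m$ is at most $2NB\lceil e^{2^m}\rceil e^{-2^{m+1}}=O(1)$. Charge one unit for each exploration slot, and apply Lemma 3(b) to the exploitation epoch. Round $m$, or any initial part of it, then costs at most

$$N(D+2/\epsilon)2^m+O(1).$$

If round $m\ge2$ has begun by time $t$, then $e^{2^{m-1}}\le t$. Thus $\sum_{i\le m}2^i\le4\log t$ and $m=O(\log\log t)$. Finally, $4(D+2/\epsilon)\le66/(\epsilon\Delta^2)$ because $\Delta<1/2$. ∎

## Appendix B. Properties of the Hard Instances

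**Lemma 4.** *For every policy and all $i$ and $t$, $r^*_\Phi(t)\ge r_\Phi(t;I_i)$.*

*Proof:* Truncate the levels to $\{0,\dots,n\}$. Replace the upward move at level $n$ by a hold, and condition $\nu$ on $\{0,\dots,n\}$. We check that the truncated instance lies in $\mathcal C$.

*Eigenvalues.* The active level chain is an irreducible, aperiodic birth–death chain, reversible with respect to the truncated $\nu$. It acts on the differences $d(x)=g(x+1)-g(x)$ of a function $g$ by

$$d(x)\mapsto(1-p-q)d(x)+p\,d(x+1)+q\,d(x-1),\qquad d(-1)=d(n)=0.$$

Its eigenvalues other than $1$ are therefore $1-p-q+2\sqrt{pq}\cos\frac{l\pi}{n+1}$ for $1\le l\le n$. By (3), these are at most $\lambda$. Splitting level $0$ into two reward states by a fresh Bernoulli draw preserves reversibility. It adds only the eigenvalue $0$, since the two states have identical rows.

*Condition (1).* At level $0$ the passive and active transitions agree. At other levels, only the holding probability increases. It is multiplied by $(1-p)/(1-p-q)$ at interior levels and by $1/(1-q)$ at level $n$. Both factors are at most $\kappa$ by (3).

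*Gap.* Level $0$ has stationary probability at least $1-p/q\ge1-\theta$. A good arm therefore has mean at least $(1-\theta)^2\ge1/2+\Delta$. A bad arm has mean at most $\theta\le1/2-\Delta$.

Now fix $t$ and let $n\to\infty$. The initial laws converge in total variation, and the means converge. If all initial levels are at most $n-t$, the truncation has no effect during the first $t$ slots. The regret at time $t$ on the truncated instance thus converges to $r_\Phi(t;I_i)$. ∎

Write $\Pr_i$, $\mathbb E_i$ and $r_i(t)$ for probability, expectation and regret on $I_i$. A *probe* of arm $j\ge2$ is a play of that arm at level $0$. Let $K_j(t)$ be the number of probes of arm $j$ by time $t$.

**Lemma 5.** *There is a constant $C_0$ such that the following hold for every policy, every $j\ge2$, and all positive integers $s$ and $t$.*

*(a) $r_1(t)\ge\frac14\sum_{l\ge2}\mathbb E_1[T_l(t)]$.*

*(b) $r_j(t)\ge\frac1{16}\mathbb E_j[t-T_j(t)]-C_0\sqrt t$.*

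*(c) $\Pr_1[K_j(t)\le s,\ T_j(t)\le t/2]\le32\beta^{-s}\big(r_j(t)+C_0\sqrt t\big)/t$.*

*(d) There are increasing events $\Omega_s$, not depending on the policy, with $\Pr_1[\Omega_s]\to1$. On $\Omega_s$, a probe of any arm $l\ge2$ at a time $v\ge s$ implies $T_l(v)\ge pv/2$.*

*Proof:* (a) Given the past and the current levels, a play of a bad arm has expected reward at most $\theta\le1/4$. On $I_1$ we have $\mu^*=1/2$.

(b) A related inequality for finite degrading arms appears in [6]. The bias is unbounded here, so we compare arm $j$ with a rested copy.

Let $g(0)=1-\theta$ and $g(x)=\theta^x$ for $x\ge1$. This nonincreasing function is the expected reward of the good arm at level $x$. Its stationary mean $\mu$ is at least $9/16$, so every play of another arm loses at least $1/16$ in expectation.

Define $Y(1)=X_j(1)$. Let $Y(\tau+1)=\max\{Y(\tau)+\xi_j(\tau),0\}$ if arm $j$ is played at time $\tau$, and $Y(\tau+1)=Y(\tau)$ otherwise. By induction $Y(\tau)\le X_j(\tau)$, so $g(X_j(\tau))\le g(Y(\tau))$.

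Define $h(0)=0$ and

$$h(x)-h(x+1)=\frac1{p\,\nu(x)}\sum_{y>x}\nu(y)\big(\mu-g(y)\big).$$

The increments have absolute value at most $1/(q-p)$. Using $q\nu(x)=p\nu(x-1)$, one checks that $h-Ph=g-\mu$, where $P$ is the active level kernel. Since $Y$ moves only when arm $j$ is played,

$$\mathbb E_j\sum_{\tau\le t}\mathbf 1\{j\text{ played at }\tau\}\big(g(Y(\tau))-\mu\big)=\mathbb E_j\big[h(Y(1))-h(Y(t+1))\big]\le\frac{\mathbb E_j[Y(1)+Y(t+1)]}{q-p}.$$

As $p<q$, the conditional expected increment of $Y^2$ is at most $1$. Thus $\mathbb E_j[Y(t+1)^2]\le\mathbb E_j[Y(1)^2]+t$. The right side above is therefore at most $C_0\sqrt t$, which proves (b).

(c) The seed, the initial levels and the variables $\xi$ have the same law under $I_1$ and $I_j$. Given these, the likelihood ratio $d\Pr_j/d\Pr_1$ of the observations through time $t$ has one factor for each probe of arm $j$. Each factor is $\beta$ or $1/\beta$. On the event in (c) the ratio is thus at least $\beta^s$, so the probability of that event is at most

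$$\beta^{-s}\Pr\nolimits_j[T_j(t)\le t/2]\le2\beta^{-s}\,\mathbb E_j[t-T_j(t)]/t.$$

Now apply (b).

(d) Let $\Omega_s$ be the event that, for all $l\ge2$ and $v\ge s$, at least $pv/2$ of $\xi_l(1),\dots,\xi_l(v-1)$ equal $+1$. The strong law of large numbers gives $\Pr_1[\Omega_s]\to1$. If $X_l(v)=0$, every earlier upward step has been cancelled by a downward step. Each downward step requires a play of arm $l$. ∎

## Appendix C. Proof of Theorem 2 and Theorem 3

We first prove the two bounds of Theorem 3 and then specialize to $\rho=1/\Lambda$.

### 1) The lower bound

This part allows $\Delta=0$. Suppose that for some $c\in(0,\infty)$ we have $r_i(t)\le c\,t\rho(t)$ for all $i$ and all large $t$. We show that

$$c\,J(\rho)\ge p(N-1)/16. \tag{8}$$

Together with Lemma 4, this gives the lower bound of Theorem 3. We may assume $J(\rho)<\infty$.

Let $\sigma\to\infty$ along a sequence that attains the lower limit defining $J(\rho)$. Put

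$$s=\left\lfloor\frac{\sigma}{1+\log(1/\beta)}\right\rfloor,\qquad t=\lceil w(\sigma)\rceil.$$

Then $\beta^{-s}\rho(t)\le\beta^{-s}e^{-\sigma}\le e^{-s}$. Since $\rho$ is a rate, $\sqrt t=O(t\rho(t))$. Lemma 5(a) and (c) give, for each $j\ge2$,

$$\Pr\nolimits_1[K_j(t)\le s]\le\frac{8r_1(t)}t+O\big(\beta^{-s}\rho(t)\big)\longrightarrow0.$$

So with $\Pr_1$-probability tending to one, $\Omega_s$ holds and every arm $j\ge2$ is probed at some time $v_j\in(s,t]$. On this event, Lemma 5(d) gives

$$\int_s^{2t}\frac{T_j(\lfloor x\rfloor)}{x^2}\,dx\ge\frac{pv_j}2\int_{v_j}^{2v_j}\frac{dx}{x^2}=\frac p4.$$

The last quantity does not depend on when the probe occurs. Sum over $j$, take expectations and apply Lemma 5(a). Since $x\rho(x)$ is eventually nondecreasing, we obtain

$$(1-o(1))\frac{p(N-1)}4\le4\int_s^{2t}\frac{r_1(\lfloor x\rfloor)}{x^2}\,dx\le4c\int_s^{2t}\frac{\rho(x)}x\,dx.$$

The ratios $\sigma/s$ and $2t/w(\sigma)$ are bounded, and $\rho\to0$. The last integral therefore differs from the integral over $[\sigma,w(\sigma)]$ by $o(1)$, and so it tends to $J(\rho)$. This proves (8).

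### 2) The upper bound

Fix $0<\gamma<J(\rho)$ and use the schedule (4). All estimates below are uniform in $U$ and in the instance. Since $\rho$ is a rate, $t\rho(t)\to\infty$ and

$$\int_1^t\rho(x)\,dx\le2t\rho(t)+O(1). \tag{9}$$

*Epochs eventually start on schedule.* We have

$$\gamma/N=H(x_{k+1})-H(x_k)\le\rho(x_k)\log(x_{k+1}/x_k),$$

so $x_{k+1}/x_k\to\infty$. Also $u_k=2t_k+b(t_k)\le At_k$ for some constant $A$. Choose $k_0$ such that $\lceil x_{k+1}\rceil\ge2A\lceil x_k\rceil$ for $k\ge k_0$.

For such $k$, the ratios $y_k=t_k/\lceil x_k\rceil$ satisfy $1\le y_{k+1}\le\max\{1,y_k/2\}$, and $y_{k_0}$ is bounded. Hence there is a constant $k_1$ with $t_k=\lceil x_k\rceil$ for all $k\ge k_1$. Any fixed number of initial epochs occupies $O(1)$ slots, so we need only consider large $k$.

*Exploration and transients.* Apart from the loss due to the choice of $a_k$, Lemma 3(b) bounds the cost of the $k$th pair of epochs by

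$$b(t_k)+t_k+b(u_k)+NB/\epsilon=(1+3\alpha+\alpha^2+o(1))\,x_k\le(2+\alpha)^2x_k.$$

This pair contributes to the regret at time $t$ only if $x_k\le t$. Since $k+U$ is uniform on $[k,k+1]$, a change of variables gives

$$\mathbb E\sum_kx_k\mathbf 1\{x_k\le t\}\le\frac N\gamma\int_1^tx\,dH(x)=\frac N\gamma\int_1^t\rho(x)\,dx.$$

By (9), the expected total of these costs is at most

$$\frac{2(2+\alpha)^2N}\gamma\,t\rho(t)+O(1). \tag{10}$$

So far we have not used $\Delta>0$.

*Wrong choices.* Let $x$ be a slot in the $k$th exploitation epoch, and put $s=x_{k-N+1}\le n_{k-N+1}$. Since $x<x_{k+1}$,

$$H(x)-H(s)<\gamma. \tag{11}$$

Assume $\Delta>0$ and let $c'=\epsilon\Delta^2/16\in(0,1)$. Because $\gamma<J(\rho)$, for large $k$ we have

$$H(x)-H(c's)<\gamma+\rho(c's)\log(1/c')<H(w(c's))-H(c's).$$

Thus $x<w(c's)$, and so $\rho(x)\ge e^{-c's}$. By (6),

$$e_k\le2NBe^{-2c's}\le2NBe^{-c's}\rho(x)=o(\rho(x)).$$

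Summing over $x\le t$ and using (9), we find that wrong choices cost $o(t\rho(t))$. Combined with (10), this gives

$$\limsup_{t\to\infty}\frac{r^*_\Phi(t)}{t\rho(t)}\le\frac{2(2+\alpha)^2N}\gamma.$$

Letting $\gamma$ increase to $J(\rho)$ proves Theorem 3. ∎

### 3) The rate $1/\Lambda$

The function $\Lambda$ is continuous, nondecreasing and unbounded. Induction on its recursion, using $(\log t)^2\le t$, gives $\Lambda(t)\le t$. Hence

$$\log t\le\Lambda(t)\le(\log t)^2\qquad(t\ge e). \tag{12}$$

Away from a discrete set, $\eta(t)=t\Lambda'(t)/\Lambda(t)$ vanishes on $(1,e)$ and satisfies $\eta(t)=(1+\eta(\log t))/\log t$ for $t>e$. By induction $\eta\le1$, and then $\eta(t)\le2/\log t$. Thus $\sqrt t/\Lambda(t)$ is eventually nondecreasing, and $\rho=1/\Lambda$ is a rate.

For this rate, the substitution $x=e^y$ and the identity $\Lambda(e^y)=y\Lambda(y)$ give

$$H(e^t)=H(t)+1\qquad(t\ge1). \tag{13}$$

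By (12), $\exp(e^{s/2})\le w(s)\le\exp(e^s)$. Therefore

$$2-\big(H(s)-H(s/2)\big)\le H(w(s))-H(s)\le2.$$

Since $H(s)-H(s/2)\to0$, we get $J(1/\Lambda)=2$. The lower bound of Theorem 2 follows from (8) and Lemma 4.

For the upper bound take $\gamma=1/2$. By (10), it suffices to show that wrong choices cost $o(t/\Lambda(t))$ without assuming a gap. As $y\to\infty$,

$$H(y^5)-H(y)\le\frac{4\log y}{\Lambda(y)}=\frac4{\Lambda(\log y)}\longrightarrow0.$$

With (13), this gives $H((\log x)^5)=H(x)-1+o(1)$. By (11), $H(s)>H(x)-1/2$, so $s\ge(\log x)^5$ for large $x$. Apply (7) with $\delta=(\log x)^{-2}$ to obtain

$$e_k\le(\log x)^{-2}+2NB\,x^{-\epsilon/8}=o(1/\Lambda(x)).$$

The last step uses $\Lambda(x)\le\log x\,(\log\log x)^2$, which follows from (12) for large $x$. Summing over $x\le t$ and using (9) completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 4

Let $E_s$ be the event that arm 2 is never probed after time $s$ and that $T_2(t)\le t/2$ for all $t\ge s$. By Lemma 5(c), for every $t\ge s$,

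$$\Pr\nolimits_1[E_s]\le32\beta^{-s}\big(r_2(t)+C_0\sqrt t\big)/t.$$

The hypothesis on $r_2$ forces $\Pr_1[E_s]=0$ for every $s$. So almost surely on $I_1$, either arm 2 is probed infinitely often or $T_2(t)>t/2$ infinitely often. By Lemma 5(d), $\limsup_tT_2(t)/t\ge p/2$ in both cases.

On $I_1$, the reward $R(t)$ is at most $t/2-T_2(t)/4$ plus a martingale with bounded increments. That martingale is $o(t)$ almost surely, which proves the claim about $R(t)$.

Finally, run DSEE on $I_1$. It plays every arm infinitely often and spends $O(D(t)\log t)=o(t)$ slots exploring. By the strong law for martingales, the sample mean of each bad arm has upper limit at most $\theta<1/2$. All but finitely many exploitation epochs therefore use arm 1, and $T_2(t)=o(t)$ almost surely. The first part now implies $\liminf_tr_2(t)/t>0$, and Lemma 4 completes the proof. ∎

## Appendix E. Proof of Theorem 5

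*Upper bound.* Use $N$ consecutive exploration epochs with sample size $n=\lceil D\log T\rceil$, where $D=16/(\epsilon\Delta^2)$. Then exploit until time $T$.

Since $x+b(x)\le(2+\alpha)x+O(1)$, we have $u_k\le(2+\alpha)t_k+n+O(1)$. Hence $u_N\le(2+\alpha)^Nn+O(1)$. By Lemma 3(b) and (6), the regret is at most

$$u_N+b(u_N)+NB/\epsilon+2NB/T\le(2+\alpha)^{N+1}D\log T+O(1).$$

*Lower bound.* For each $T$, take a policy with $r^*_\Phi(T)\le V(T)+1=O(\log T)$. Put

$$L=\left\lfloor\frac{\log T}{4\log(1/\beta)}\right\rfloor,$$

so that $\beta^{-L}\le T^{1/4}$. Lemma 4 and Lemma 5(a), (c) give $\Pr_1[K_j(T)\le L]=O(T^{-1/4})$ for each $j\ge2$. So with probability tending to one, $\Omega_L$ holds and every arm $j\ge2$ is probed at least $L$ times.

On this event, list these arms as $j_1,\dots,j_{N-1}$ in the order of the times $L\le v_1<\dots<v_{N-1}$ of their $L$th probes. Let

$$W_m=\sum_{i\le m}T_{j_i}(v_i).$$

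Then $W_1\ge L$, and $W_m\le v_m$ because only one arm is played in each slot. By Lemma 5(d),

$$W_m\ge W_{m-1}+\frac p2v_m\ge\Big(1+\frac p2\Big)W_{m-1}.$$

Hence $\sum_{j\ge2}T_j(T)\ge L(1+p/2)^{N-2}$. Lemma 4 and Lemma 5(a) yield

$$V(T)+1\ge\Big(\frac14-o(1)\Big)L\Big(1+\frac p2\Big)^{N-2},$$

which proves the theorem. ∎

The same argument gives the optimality asserted after Theorem 1. Let $\kappa\lambda\le1$, so that $V(T)=O(\log T)$ by that theorem. Keep all levels fixed at $0$. The instances $I_i$ are then i.i.d. and belong to $\mathcal C$, and Lemma 5(a)–(c) hold with $C_0=0$. With probability tending to one, each arm $j\ge2$ is again played at least $L$ times on $I_1$. Therefore $\liminf_TV(T)/\log T\ge(N-1)/(16\log(1/\beta))$.
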